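# Time-Critical Misinformation Minimization with a Slower Truth: Tight Budget Overheads under Speed Slack and for Typical Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misinformation can be contained by blocking nodes or by seeding a competing truth campaign. When the truth travels more slowly, the benefit of a seed set is not submodular, and existing guarantees carry a data-dependent factor. We determine how much extra budget a worst-case guarantee costs. In our model, both campaigns use the same live edges, delays are at least 1, and the truth moves at $c<1$ times the speed of the misinformation. The case $c=0$ is node blocking. The goal is to minimize the weighted misinformation spread before a deadline $T$.

We propose CPR, a randomized polynomial-time algorithm for arbitrary $n$-node directed networks. For fixed $\epsilon>0$ and fixed speeds $0\le b<c<1$, it selects $O(k\log n\log T)$ truth seeds. At speed $c$, they leave at most $1+\epsilon$ times the spread left by the best $k$ seeds at speed $b$. Without speed slack ($b=c$), $O(k\log^2 n\log T)$ seeds suffice for all speeds outside an instance-dependent set of arbitrarily small fixed measure. Improving either bound by more than a constant factor is NP-hard: the first for rational speeds with $b>0$, and the second for polynomial deadlines. Finally, at a fixed rational speed in $(0,1)$ with no slack, a budget overhead of $2^{\log^{1-\zeta}n}$ is quasi-NP-hard to achieve, for every fixed $\zeta>0$.

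**Key Words:** Influence Minimization; Misinformation Mitigation; Bicriteria Approximation; Hardness of Approximation

## 1 Introduction

False claims spread quickly in online social networks, and much of their damage is done before a fixed date, such as an election day. Wang et al. [23] capture this in the *time-critical influence minimization* (TCIM) problem. There, $k$ nodes are blocked to minimize the spread before a deadline, and users who are misinformed earlier count more. They also apply their method to *misinformation mitigation* (MM) [19], where the chosen nodes start a truth campaign.

For both problems, the guarantee in [23] is a $(1-1/e-\epsilon)$ ratio multiplied by a factor that depends on the input. The cause is the same in both: several chosen nodes may jointly protect a user whom none protects alone. This joint effect disappears if the truth is as fast as the misinformation [5]. However, measurements show that the truth is several times slower [22].

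We therefore view blocking and equal-speed competition as the ends of one scale. The truth moves at relative speed $c\in[0,1]$. At $c=0$ we recover TCIM, and at $c=1$ the problem is submodular. We call the general problem *time-critical misinformation minimization* (TCMM), and ask what can be guaranteed on every network when $0<c<1$. We measure a solution by its *budget overhead*: the factor by which it exceeds the budget $k$ in order to match the best $k$ seeds up to $1+\epsilon$.

**Challenges and our solution.** Three obstacles arise.

- *Challenge 1:* A slow truth protects a user only if it stops every timely path to that user, and there may be exponentially many such paths.
- *Challenge 2:* Marginal gains do not reveal which seeds are useful together, so greedy selection has no guarantee.
- *Challenge 3:* Standard covering reductions give only one logarithmic factor of hardness, too little to match our algorithm.

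For Challenge 1, we show that a slightly faster truth lets us replace each path by $O(\log T)$ *checkpoints*. A seed that stops the path anywhere at the lower speed also stops it at a checkpoint at the higher speed. For Challenge 2, we design *checkpoint reweighting* (CPR). It draws seeds at random, finds a path they miss, and doubles the sampling score of the nodes that would have reached one of its checkpoints in time. For Challenge 3, we encode a set-cover gadget of quasi-polynomial size in the paths of a polynomial-size graph.

**Contributions.** Throughout, the campaigns share their live edges and delays are at least 1. For fixed $\epsilon$, our results on the budget overhead are as follows.

| Our speed $c$, benchmark speed $b$ | Upper bound | Lower bound |
|---|---|---|
| Fixed $0<b<c<1$ | $O(\log n\log T)$ | $\Omega(\log n\log T)$, NP-hard |
| Fixed $0<c<1$, against blocking ($b=0$) | $O(\log n\log T)$ | not studied |
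| $b=c$, outside a set of speeds of small fixed measure | $O(\log^2 n\log T)$ | $\Omega(\log^3 n)$ with $T\le n$, NP-hard |
| $b=c$ fixed in $(0,1)$, every instance | not studied | $2^{\log^{1-\zeta}n}$, quasi-NP-hard |

The upper bounds allow any monotone weight function and arbitrary correlations between edges. The lower bounds hold on deterministic acyclic networks with unit delays and rational speeds. To our knowledge, these are the first polylogarithmic worst-case guarantees for a slower truth on arbitrary networks.

**Roadmap.** Section 2 reviews related work. Section 3 defines the problem and states its hardness. Section 4 introduces checkpoints, and Section 5 presents CPR. Section 6 extends it to random meeting delays, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

Kempe et al. [14] introduced the submodular approach to influence maximization. For node blocking under independent cascades, submodularity fails. CBFM [23] optimizes submodular bounds instead, and recent work accelerates this approach [6]. Worst-case results are mostly bicriteria. Hayrapetyan et al. [12] obtain constant factors for deterministic spread without a deadline. For random spread and edge removal, Babay et al. [3] lose $O(n^{2/3})$ in both budget and spread on general graphs. They obtain a logarithmic overhead when the expected number of paths is polynomial.

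For competing campaigns of equal speed, submodularity gives ratios close to $1-1/e$ [5, 20]. Anshelevich et al. [1] obtain a logarithmic budget factor for a vaccine that spreads as fast as the infection. Tong et al. [21] prove strong hardness for several cascades with node-specific priorities. The closest work is by Simpson et al. [19]. They introduce a slower truth, show that submodularity fails, and give a data-dependent guarantee, which is refined in [23]. Their model also has reaction windows and a three-valued reward, which we do not treat.

We borrow several techniques. Comparing against a slightly slower optimum is speed augmentation [13]. Turning such a comparison into a guarantee for most parameter values follows Young's loose competitiveness [24]. Doubling scores on missed constraints comes from Littlestone [15], Clarkson [7], and Brönnimann and Goodrich [4]. Sampling a user's activation path follows the TR tree of [23]. Our reduction builds on the set-cover gadgets of [9, 16, 17]. Polylogarithmic hardness was first shown for group Steiner tree [11], and the decoding of short label lists is standard [10, 16].

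## 3 Preliminaries

We consider a directed graph $G=(V,E)$ with $n\ge2$ nodes and a nonempty set $S$ of misinformation seeds. Section 3.1 gives the model, and Section 3.2 defines the problem and states its hardness.

### 3.1 Diffusion Model and Metric

**Possible world.** A world $w$ specifies a set of live edges and a delay $d_e\ge1$ for each of them. Worlds come from any distribution that we can sample. The time-aware independent cascade model of [23], with delays at least 1, is the case of independent edges. We write $\mathrm{dist}_w(u,v)$ for the least total delay of a live path from $u$ to $v$.

**Diffusion model.** Fix a speed $c\in[0,1]$ and truth seeds $A\subseteq V\setminus S$. At time 0, the nodes of $S$ adopt the misinformation and those of $A$ adopt the truth. On adopting a campaign, a node sends it along every live outgoing edge $e$. The misinformation takes time $d_e$. The truth takes time $d_e/c$, and never arrives if $c=0$. A node permanently adopts the first campaign to arrive, and the truth wins ties.

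Let $t_v$ be the time at which $v$ adopts the misinformation, with $t_v=\infty$ if it never does. Tracing senders back from a misinformed node to $S$ gives its *activation path*.

We use the activation duration-aware (AD) metric of [23].

*Definition 3.1 (AD spread).* Let $T\ge2$ be a deadline. Let $U$ be nondecreasing, with $U(x)=0$ for $x\le0$, and scaled so that $U(T)=1$. Then
$$\sigma_c(A)=\mathbb E_w\Big[\sum_{v\in V}U(T-t_v)\Big].$$

Each node of $S$ contributes 1, so $1\le\sigma_c(A)\le n$.

*Example 3.2.* Let $s\in S$ have edges of delay 1 to $u_1$ and $u_2$, each of which has an edge of delay 3 to $v$. At speed $1/2$, the truth from $u_1$ reaches $v$ at time 6, while the misinformation arrives through $u_2$ at time 4. So $u_1$ and $u_2$ protect $v$ together, but neither does alone.

### 3.2 Problem Definition

**Problem statement.** A TCMM instance consists of $G$, the distribution of worlds, $S$, $T$, $U$, and a budget $1\le k\le n$. Put $\mathrm{OPT}_b=\min_{|A|\le k}\sigma_b(A)$. For speeds $b\le c$, an *$(\alpha,\lambda)$-solution for $(b,c)$* is a set $A\subseteq V\setminus S$ with
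$$|A|\le\alpha k\qquad\text{and}\qquad\sigma_c(A)\le\lambda\cdot\mathrm{OPT}_b .$$

**Problem hardness.** Call an instance *plain* if $G$ is acyclic, $|S|=1$, every edge is always live with delay 1, $T\le n$, and $U(x)=1$ for $x>0$.

**Theorem 3.3.** *Fix rationals $0<b<c<1$ and $\zeta\in(0,1)$. For some $\kappa>0$, computing a $(\kappa\log n\log T,\;n^{1-\zeta})$-solution for $(b,c)$ on plain instances is NP-hard. This holds both for bounded $T$ and for $T=n^{\Theta(1)}$.*

Without slack, one instance can be hard at a whole interval of speeds. The hardness persists even if the algorithm chooses the speed.

**Theorem 3.4.** *Fix $\lambda\ge1$. For some $\kappa>0$, it is NP-hard on plain instances to output a rational $c\in[1/4,3/4]$ together with a $(\kappa\log^3n,\;\lambda)$-solution for $(c,c)$.*

An instance built for one particular speed can be much harder.

**Theorem 3.5.** *Fix a rational $c\in(0,1)$ and $\zeta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm computes a $(2^{\log^{1-\zeta}n},\;n^{1-\zeta})$-solution for $(c,c)$ on all plain instances.*

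The reductions also rule out randomized algorithms, under the corresponding randomized complexity assumptions.

## 4 Framework Overview

Each campaign obstructs the other, so the diffusion seems hard to separate into parts. Section 4.1 shows that it can be described one path at a time. Section 4.2 then compresses each path to a few nodes.

### 4.1 Escaping Paths

For a live path $P$ starting in $S$ and a node $x$ on it, let $t_P(x)$ be the total delay of $P$ up to $x$.

*Definition 4.1 (Interception).* A node $u\notin S$ *intercepts $P$ at $x$ at speed $c$* if $\mathrm{dist}_w(u,x)\le c\,t_P(x)$. The path *escapes* $(A,c)$ if no node of $A$ intercepts it at speed $c$.

**Lemma 4.2.** *In every world, activation paths escape $(A,c)$, and $t_v$ is the least delay of an escaping path to $v$. Hence $\sigma_c(A)$ is nonincreasing in $c$ and in $A$.*

### 4.2 Checkpoints

Fix $0\le b<c<1$, and put
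$$r=\frac{1-b}{1-c},\qquad h=\lceil\log_rT\rceil .$$
Since $\ln r=\int_b^c\frac{dx}{1-x}\ge c-b$, we have $h=O(\log T/(c-b))$.

*Definition 4.3 (Checkpoint set).* Let $P$ have total delay below $T$. For each $0\le i<h$, the last node $x$ of $P$ with $t_P(x)\in[r^i,r^{i+1})$, if there is one, is a *checkpoint*. Define the *reverse ball*
$$R_w(x,\tau)=\{u\in V\setminus S:\mathrm{dist}_w(u,x)\le\tau\}.$$
The *checkpoint set* $I(P)$ is the union of $R_w(x,c\,t_P(x))$ over the checkpoints $x$ of $P$.

**Lemma 4.4.** *Every node that intercepts $P$ at speed $b$ belongs to $I(P)$. Every node of $I(P)$ intercepts $P$ at speed $c$.*

*Example 4.5.* Take unit delays, $b=0$, $c=1/2$ and $T=64$. A path of delay 63 has checkpoints at times $1,3,7,15,31,63$. A seed at its time-8 node is seven edges from the next checkpoint. Its truth arrives there at time 14, ahead of the misinformation.

A world may have exponentially many paths, but its reverse balls form only $n$ nested families. A small random sample therefore meets every ball that has noticeable sampling probability.

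## 5 CPR

### 5.1 General Idea of CPR

A *trial* consists of a random world $w$, a uniform node $v$, and a uniform $\xi\in(0,1]$, drawn independently. The pair $(A,c)$ *fails* the trial if $U(T-t_v)\ge\xi$. This happens with probability $\sigma_c(A)/n$.

CPR keeps a score $\phi(u)$ for each candidate seed, and writes $\phi(R)$ for the total score of a set $R$. If seeds drawn according to the scores fail a trial, the checkpoint set of the activation path usually has a small score. Doubling it barely changes the total score, but often doubles the score of an optimal seed.

Given $\epsilon,\delta\in(0,1)$, set
$$\gamma=\frac{\epsilon}{5},\qquad M=\Big\lceil\frac{22\,(k\log_2n+\ln(3/\delta))}{\gamma}\Big\rceil,\qquad\theta=\frac{\gamma}{16kh},\qquad q=\Big\lceil\frac1\theta\ln\frac{24n^2M}{\gamma\delta}\Big\rceil .$$

**Algorithm 1: CPR**

1. If $q\ge n$, return $V\setminus S$. Otherwise set $\phi(u)=1$ for all $u\in V\setminus S$.
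2. For $j=1,\dots,M$:
   - (a) Form $A_j$ from $q$ independent draws with probabilities proportional to $\phi$.
   - (b) Draw trials until $(A_j,c)$ fails one. Let $P$ be the activation path of that trial's node.
   - (c) If $\phi(I(P))\le h\theta\cdot\phi(V\setminus S)$, double the score of every node in $I(P)$.
3. Estimate each $\sigma_c(A_j)$ from $\lceil3n\gamma^{-2}\ln(6M/\delta)\rceil$ fresh trials. Return the set with the smallest estimate.

### 5.2 Detailed Analysis

Fix a set $A^o$ attaining $\mathrm{OPT}_b$. In round $j$, a reverse ball is *heavy* if its score exceeds $\theta\cdot\phi(V\setminus S)$. A world is *poor* if it has a heavy ball disjoint from $A_j$. The round is *productive* if it doubles the score of some node in $A^o$.

**Lemma 5.1.** *With probability at least $1-\delta/3$, in every round the poor worlds have total probability at most $\gamma/(8n)$.*

**Lemma 5.2.** *Suppose that $\sigma_c(A_j)>(1+\gamma)\mathrm{OPT}_b$ and that the poor worlds of round $j$ have probability at most $\gamma/(4n)$. Given $A_j$ and the earlier rounds, round $j$ is productive with probability at least $3\gamma/8$.*

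**Lemma 5.3.** *At most $3\gamma M/22$ rounds are productive.*

Together, these lemmas force some round to contain a good seed set.

**Theorem 5.4.** *For every TCMM instance and all $0\le b<c<1$, CPR returns a set $A$ of size*
$$O\Big(\frac{k\log T\,\log(n/(\epsilon\delta))}{\epsilon\,(c-b)}\Big)$$
*such that $\sigma_c(A)\le(1+\epsilon)\mathrm{OPT}_b$ with probability at least $1-\delta$. In expectation, it uses $\tilde O(kn/\epsilon^3)$ sampled worlds and shortest-path computations.*

Here $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$.

**Remark.** The tie rule does not matter for this theorem. Under any other rule, the spread at speed $c$ lies between $\sigma_c(A)$ and $\sigma_{c'}(A)$ for every $c'<c$ (Appendix A.1). It suffices to run CPR with speeds $b$ and $(b+c)/2$.

### 5.3 Removing the Speed Slack

The optimum is monotone in the speed and lies in $[1,n]$. It can therefore drop sharply only at a small set of speeds.

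**Theorem 5.5.** *Let $\epsilon,\delta,\beta\in(0,1)$ and $\eta=\beta\ln(1+\epsilon/3)/(2\ln n)$. For every TCMM instance, the following holds for all $c\in[0,1]$ outside a set of measure at most $\beta$. CPR, run with speeds $c-\eta$ and $c$ and error $\epsilon/3$, returns a set $A$ of size*
$$O\Big(\frac{k\log T\,\log n\,\log(n/(\epsilon\delta))}{\beta\epsilon^2}\Big)$$
*such that $\sigma_c(A)\le(1+\epsilon)\mathrm{OPT}_c$ with probability at least $1-\delta$.*

For constant error parameters and polynomial $T$, the overhead is $O(\log^3n)$, matching Theorem 3.4. Theorem 3.5 shows why an exceptional set is needed.

### 5.4 Comparison with CBFM

CBFM keeps the exact budget and approximates the *reduction* in spread within a data-dependent factor. CPR exceeds the budget and has no such factor. Suppose the best $k$ seeds at speed $b$ remove a fraction $\rho$ of the original spread. CPR loses at most $\epsilon\,\mathrm{OPT}_b\le\epsilon\,\sigma_b(\emptyset)$, so it achieves at least $1-\epsilon/\rho$ times their reduction.

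With $b=0$, the benchmark is exactly the TCIM optimum. Thus $O(k\log n\log T)$ efficiently computable truth seeds, at any fixed positive speed, match the best $k$ blockers up to $1+\epsilon$. The selected nodes must spread the truth, so this is not an algorithm for blocking alone.

## 6 Extension for Meeting Delays

In the main setting of [19], the misinformation crosses each live edge in one step, while the truth waits for a random meeting. Accordingly, let $d_e=1$, and let the truth at speed $c\in(0,1]$ take time $g_e/c$. The $g_e\in\{1,2,\dots\}$ are geometric variables with parameters at least $\mu>0$. They are independent of each other and of the live edges. The case $c=1$ gives the delays of [19].

**Theorem 6.1.** *In this model, for $0<b<c\le1$, CPR with modified checkpoints returns a set $A$ of size*
$$O\Big(\frac{k\log^2(n/(\epsilon\delta))}{\epsilon\,\mu\,(c-b)}\Big)$$
*such that $\sigma_c(A)\le(1+\epsilon)\mathrm{OPT}_b$ with probability at least $1-\delta$.*

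## 7 Conclusion

A slower truth destroys submodularity but still admits worst-case guarantees. For polynomial deadlines and fixed accuracy, the best efficiently achievable overhead is $\Theta(\log^2n)$ with fixed slack between speeds in $(0,1)$, and $\Theta(\log^3n)$ at typical speeds without slack, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not optimized constants or run experiments. Our lower bounds use directed edges, and the optimal overhead on undirected networks remains open.

## A Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.2.** Suppose that $P$ escapes $(A,c)$. By time $t$, the truth covers distance at most $ct$. So it is not present at any node $x$ of $P$ by time $t_P(x)$. By induction along $P$, every such $x$ adopts the misinformation by time $t_P(x)$.

On an activation path $P$, we have $t_P(x)=t_x$ for every node $x$. It therefore remains to show that $\mathrm{dist}_w(A,x)>c\,t_x$ for every misinformed $x$. This is immediate if $c=0$ or if the distance is infinite.

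Otherwise, let $a(x)$ be the time at which $x$ adopts either campaign, and put $\bar a(x)=\mathrm{dist}_w(A,x)/c$. We claim that $a(x)\le\bar a(x)$, with equality only if $x$ adopts the truth. This holds on $A$. For another node $x$, use induction along a shortest path from $A$, with last edge $e=(y,x)$. Both campaigns cross $e$ in time at most $d_e/c$, so
$$a(x)\le a(y)+d_e/c\le\bar a(x).$$
If equality holds, then $a(y)=\bar a(y)$, so $y$ adopts the truth. The truth then reaches $x$ at time $\bar a(x)$ and wins any tie. This proves the claim, and so a misinformed $x$ has $t_x<\bar a(x)$.

Increasing $c$ or enlarging $A$ only removes escaping paths, which gives monotonicity. ∎

Under any other tie rule, the first paragraph and the inequality $a(x)\le\bar a(x)$ remain valid. Activation paths then escape $(A,c')$ for every $c'<c$. This proves the remark in Section 5.2.

**Proof of Lemma 4.4.** The second statement is the definition of $I(P)$. For the first, let $u$ intercept $P$ at $x$ at speed $b$, and put $t=t_P(x)$. Since $u\notin S$ and delays are positive, $x$ is not the first node of $P$. Hence $1\le t<T\le r^h$.

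Let $y$ be the checkpoint of the interval containing $t$, and put $t'=t_P(y)$. Then $t\le t'\le rt$. Following $P$ from $x$ to $y$ gives
$$\mathrm{dist}_w(u,y)\le bt+t'-t\le t'-\frac{1-b}{r}\,t'=ct'.$$
Thus $u\in I(P)$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** Condition on the scores at the start of round $j$, and fix a world. The balls around each node $x$ are nested. So $A_j$ meets all heavy balls around $x$ if it meets the smallest one, which it misses with probability at most $e^{-\theta q}$.

The world is therefore poor with probability at most $ne^{-\theta q}\le\gamma\delta/(24nM)$ over the choice of $A_j$. Average over worlds and apply Markov's inequality. The total probability of poor worlds exceeds $\gamma/(8n)$ with probability at most $\delta/(3M)$. A union bound over the rounds completes the proof. ∎

**Proof of Lemma 5.2.** The trial selected in step (b) is a random trial conditioned on $(A_j,c)$ failing. Since $\mathrm{OPT}_b\ge1$, the conditional probability that $(A^o,b)$ also fails, or that the world is poor, is at most
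$$\frac{\mathrm{OPT}_b+\gamma/4}{\sigma_c(A_j)}\le\frac{1+\gamma/4}{1+\gamma}\le1-\frac{3\gamma}{8}.$$

Suppose neither event occurs. The path $P$ has delay below $T$, because $\xi>0$. If $P$ escaped $(A^o,b)$, then Lemma 4.2 and the monotonicity of $U$ would make $(A^o,b)$ fail. So some node of $A^o$ intercepts $P$ at speed $b$. By Lemma 4.4, this node lies in $I(P)$.

On the other hand, $P$ escapes $(A_j,c)$, so $A_j$ is disjoint from $I(P)$. As the world is not poor, none of the at most $h$ balls forming $I(P)$ is heavy. The test in step (c) passes, and the round is productive. ∎

**Proof of Lemma 5.3.** Each round multiplies the total score by at most $1+h\theta=1+\gamma/(16k)$. If $Z$ rounds are productive, some node of $A^o$ is doubled at least $Z/k$ times. Hence $2^{Z/k}\le n\,e^{\gamma M/(16k)}$, and
$$Z\le k\log_2n+\frac{\gamma M}{16\ln2}\le\frac{\gamma M}{22}+\frac{\gamma M}{11}.\qquad∎$$

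**Proof of Theorem 5.4.** The output has at most $q$ nodes, which gives the size bound. If $q\ge n$, the output $V\setminus S$ leaves only $S$ misinformed. So assume $q<n$.

Let $X_j=1$ if round $j$ is productive or violates a hypothesis of Lemma 5.2, and let $X_j=0$ otherwise. Given the earlier rounds, $X_j=1$ with probability at least $3\gamma/8$. Thus $\sum_jX_j$ stochastically dominates a binomial variable of mean $3\gamma M/8$. By the Chernoff bound,
$$\Pr\Big[\sum_jX_j<3\gamma M/16\Big]\le e^{-3\gamma M/64}\le\delta/3 .$$
Outside this event, Lemma 5.3 implies that some round violates a hypothesis. If the conclusion of Lemma 5.1 also holds, that round has $\sigma_c(A_j)\le(1+\gamma)\mathrm{OPT}_b$.

Every seed set fails a trial with probability at least $1/n$. By the Chernoff and union bounds, all estimates in step 3 have relative error at most $\gamma$, except with probability $\delta/3$. So with probability at least $1-\delta$, the output satisfies
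$$\sigma_c(A)\le\frac{(1+\gamma)^2}{1-\gamma}\,\mathrm{OPT}_b\le(1+5\gamma)\,\mathrm{OPT}_b .$$

A trial takes one Dijkstra-style simulation. Each round uses at most $n$ trials in expectation and at most $h<n$ reverse searches. Step 3 dominates the cost, with $\tilde O(kn/\epsilon^3)$ trials. ∎

**Proof of Theorem 5.5.** The function $f(c)=\ln\mathrm{OPT}_c$ is nonincreasing, with values in $[0,\ln n]$. Therefore
$$\int_\eta^1\big(f(c-\eta)-f(c)\big)\,dc=\int_0^\eta f-\int_{1-\eta}^1f\le\eta\ln n .$$
The integrand is nonnegative, so it exceeds $\ln(1+\epsilon/3)$ on a set of measure at most $\beta/2$. Discard that set and $[0,\eta)\cup\{1\}$, which has measure $\eta\le\beta/2$.

For every remaining $c$, Theorem 5.4 gives the stated size and
$$\sigma_c(A)\le(1+\epsilon/3)\mathrm{OPT}_{c-\eta}\le(1+\epsilon/3)^2\mathrm{OPT}_c\le(1+\epsilon)\mathrm{OPT}_c.\qquad∎$$

### A.3 Proof of Theorem 6.1

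Define interception and reverse balls using the distance $\mathrm{dist}^g_w$ induced by the $g_e$. The proof of Lemma 4.2 still applies, because the truth is never faster than the misinformation on an edge.

Put $\Lambda=\ln(8n^3/\gamma)$ and $L=8\Lambda/\mu+1$. Condition on the live edges. For each pair $x,y$ at finite hop distance $D$, fix a live path with $D$ edges. The probability that its meeting delays sum to more than $m_0=\lceil(2D+8\Lambda)/\mu\rceil$ is at most
$$\Pr[\mathrm{Bin}(m_0,\mu)<D]\le e^{-m_0\mu/8}\le e^{-\Lambda}.$$
So, except with probability $\gamma/(8n)$, all pairs satisfy
$$\mathrm{dist}^g_w(x,y)\le(2/\mu)\,\mathrm{dist}_w(x,y)+L.\tag{1}$$
Count the worlds that violate (1) as poor too. On the event of Lemma 5.1, poor worlds now have probability at most $\gamma/(4n)$, as Lemma 5.2 requires.

Let $\eta=c-b$ and $r=1+\eta\mu/4$. As checkpoints, take every node with $1\le t_P\le2L/\eta$, together with the last node in each interval $[r^i,r^{i+1})$. Paths have delay below $n$, so there are at most $h=O(\log(n/\epsilon)/(\eta\mu))$ checkpoints.

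Suppose that (1) holds and that $u$ intercepts $P$ at speed $b$ at a node of time $t$. If $t\le2L/\eta$, this node is itself a checkpoint. Otherwise, let $y$ be the last node of its interval, with time $t'\le rt$. Then
$$\mathrm{dist}^g_w(u,y)\le bt+(2/\mu)(t'-t)+L\le bt+\eta t/2+\eta t/2\le ct'.$$
Thus Lemma 4.4 holds in every world that is not poor. Only those worlds were used in Lemma 5.2, so the proof of Theorem 5.4 applies with the new $h$. ∎

### A.4 Proofs of the Hardness Results

**Tools.** A Label Cover instance has a bipartite multigraph with edge set $F$ and an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$. Each edge $e=(x,y)$ carries a possibly partial map $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ maps the label of $x$ to the label of $y$. The *value* is the largest fraction of edges that one labeling satisfies. Let $N\ge|F|,|\Sigma|$ be the size of the instance, which we may assume is large. We use three known results.

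- **(F1)** For every constant $C$, distinguishing value 1 from value at most $(\log N)^{-C}$ is NP-hard [8, Corollary 1.4].
- **(F2)** For every $\zeta>0$, SAT reduces in quasi-polynomial time to distinguishing value 1 from value at most $2^{-\log^{1-\zeta}N}$ [2, 18].
- **(F3)** Let $\ell=\lceil\log_2N\rceil$. In time $\mathrm{poly}(N)$, one can construct $\mathcal Z\subseteq\{0,1\}^\Sigma$ such that every assignment to at most $\ell$ coordinates extends to a member of $\mathcal Z$ [17].

**Label nodes and tests.** Give each vertex $x$ of the Label Cover instance $\deg(x)$ *clones*, and let $k=2|F|$ be the total number of clones. Our network has one misinformation seed $s$. It also has a *label node* $(\tilde x,a)$ for every clone $\tilde x$ and every $a\in\Sigma$. Neither $s$ nor the label nodes have incoming edges.

A *test* is a triple $(e,\tilde x,\tilde y)$, where $e=(x,y)$ and $\tilde x,\tilde y$ are clones of $x,y$. Put $K=8N^2$. Let $\mathcal T$ be the multiset containing each test $\lceil K/(\deg x\deg y)\rceil$ times. Then $K|F|\le|\mathcal T|\le2K|F|$.

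**Gadgets.** Given $0<b\le c<1$ and $1\le h\le N$, define increasing integers
$$t_1=\lceil1/b\rceil,\qquad t_{i+1}=\Big\lceil\frac{(1-b)t_i+1}{1-c}\Big\rceil\quad(1\le i\le h).$$

The gadget of a test $(e,\tilde x,\tilde y)$ has $h$ layers of *gates*. Layer $i$ has a gate $(i,p,p',z)$ for all integers $0\le p\le p'\le|\Sigma|$ and all $z\in\mathcal Z$. We require $p=0$ in layer 1 and $p'=|\Sigma|$ in layer $h$. The *interval* of this gate is $J=\{p+1,\dots,p'\}$. The gadget also has a sink and $W$ leaves.

Add the following directed *links*:

- from $s$ to each gate of layer 1, with delay $t_1$;
- from each $(i,p,p',z)$ to each $(i+1,p',p'',z')$, with delay $t_{i+1}-t_i$;
- from each gate of layer $h$ to the sink, with delay $t_{h+1}-t_h$;
- from the sink to each leaf, with delay 1.

The gate $(i,p,p',z)$ also receives *spokes* of delay $\lfloor bt_i\rfloor\ge1$:

- from $(\tilde x,a)$, whenever $\pi_e(a)\in J$ and $z_{\pi_e(a)}=0$;
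- from $(\tilde y,a)$, whenever $a\in J$ and $z_a=1$.

Realize each link and spoke as a path of unit edges, with new internal nodes that belong to the gadget. No edge leaves a gadget.

A *$(b,c,h,W)$-block* consists of one gadget for each member of $\mathcal T$. A network may contain several blocks, which share only $s$ and the label nodes. Let $T$ be the largest $t_{h+1}+2$ among its blocks, and let $U(x)=1$ for $x>0$. This gives a plain instance.

A block has at most $\mathrm{poly}(N)\cdot t_{h+1}$ nodes other than leaves. For $r=(1-b)/(1-c)$ and speeds bounded away from 0 and 1, we have $rt_i\le t_{i+1}\le rt_i+O(1)$. Hence
$$r^h\le t_{h+1}=O(hr^h).\tag{2}$$

**Lemma A.1.** *If the value is 1, there is a set of $k$ label nodes that protects all leaves of every $(b,c,h,W)$-block, at every speed at least that block's $b$.*

*Proof.* Take a labeling that satisfies all edges, and seed the corresponding label node of every clone. Consider a path from $s$ to a leaf in the gadget of $(e,\tilde x,\tilde y)$. The intervals of its $h$ gates partition $\Sigma$. So one gate, say in layer $i$, has the label of $y$ in its interval. This label is also the image under $\pi_e$ of the label of $x$.

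Whichever bit the gate assigns to this label, it has a spoke from a seed. The spoke has delay at most $bt_i$, and the path reaches the gate at time $t_i$. So the path is intercepted at speed $b$, and Lemma 4.2 applies. ∎

**Lemma A.2.** *Suppose the value is at most $(h\ell)^{-2}$ and $|A|\le h\ell k/4$. Then in a $(b,c,h,W)$-block, at every speed at most $c$, at least $W|\mathcal T|/16$ leaves are misinformed before $T$.*

*Proof.* For a clone $\tilde x$, let $L(\tilde x)=\{a:(\tilde x,a)\in A\}$. Call a test *short* if $|L(\tilde x)|+|L(\tilde y)|\le h\ell$. Call it *consistent* if $\pi_e(L(\tilde x))$ meets $L(\tilde y)$.

*Step 1: many gadgets are short, inconsistent and free of seeds.* Choose a uniform edge and uniform clones of its endpoints. Each clone is chosen with probability $1/|F|$. The expected total length of the two lists is thus at most $|A|/|F|\le h\ell/2$. By Markov's inequality, the test is short with probability at least $1/2$.

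Now label each vertex independently by choosing a uniform clone and then a uniform element of its list (any label if the list is empty). Given a short consistent test, its edge is satisfied with probability at least $4/(h\ell)^2$. By the bound on the value, short consistent tests have probability at most $1/4$. Short inconsistent tests therefore have probability at least $1/4$.

The share of each test in $\mathcal T$ is at least half its probability. So at least $|\mathcal T|/8$ gadgets of the block are short and inconsistent. At most $|A|\le h\ell|F|/2\le K|F|/16\le|\mathcal T|/16$ gadgets contain a seed. At least $|\mathcal T|/16$ gadgets remain.

*Step 2: each remaining gadget has an escaping path to every leaf.* The sets $\pi_e(L(\tilde x))$ and $L(\tilde y)$ are disjoint, and their union has at most $h\ell$ elements. Split $\Sigma$ into $h$ consecutive, possibly empty intervals, each containing at most $\ell$ of these elements. For each interval $J$, use (F3) to choose $z\in\mathcal Z$ that is 1 on $J\cap\pi_e(L(\tilde x))$ and 0 on $J\cap L(\tilde y)$. None of the resulting $h$ gates has a spoke from $A$. Let $P$ run from $s$ through these gates to any leaf.

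Consider a route from $A$ to a node of $P$ with time $t$. The gadget contains no seed, so the route starts at a label node. It follows a spoke to a gate in some layer $i$, and this gate is not on $P$. The route can first meet $P$ only at a later gate or at the sink, so $t\ge t_{i+1}$. After the spoke it uses only links, of total delay $t-t_i$. Its length is therefore
$$\lfloor bt_i\rfloor+t-t_i>t-(1-b)t_i-1\ge t-(1-c)t_{i+1}\ge ct .$$
So $P$ escapes at speed $c$, and hence at every lower speed. By Lemma 4.2, the leaf is misinformed by time $t_{h+1}+1<T$. ∎

The spread of a plain instance is computable in polynomial time. Hence a solution that beats the gap between Lemmas A.1 and A.2 decides the Label Cover instance. Below, $n_0$ is the total number of nodes other than leaves.

**Proof of Theorem 3.3.** Use (F1) with $C=5$. Take one $(b,c,h,W)$-block, with any $1\le h\le\ell$ and $W=(64n_0)^{\lceil1/\zeta\rceil}$. Here $r>1$ is fixed. By (2), $\log T=\Theta(h)$ and $n=\mathrm{poly}(N)$. So $h\ell/4\ge\kappa\log n\log T$ for a constant $\kappa>0$.

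If the value is 1, then $\mathrm{OPT}_b\le n_0$, and so $n^{1-\zeta}\mathrm{OPT}_b\le n/64$. In the other case, the value is at most $(h\ell)^{-2}$. Every set of at most $h\ell k/4$ seeds then has $\sigma_c(A)\ge W|\mathcal T|/16\ge n/32$. Taking $h=1$ gives bounded $T$, and taking $h=\ell$ gives $T=n^{\Theta(1)}$. ∎

**Proof of Theorem 3.4.** Use (F1) with $C=7$. Put $h=\ell^2$, $B=\lceil64\lambda\rceil$, and $c_j=\frac14+\frac{j}{2\ell}$ for $0\le j\le\ell$. For each $j=1,\dots,\ell$, take a $(c_{j-1},c_j,h,W_j)$-block with $W_j=n_0B^{\ell-j+1}$. Each block has $r\le1+2/\ell$, so $r^h\le e^{2\ell}$. By (2), $n=\mathrm{poly}(N)$. Thus $h\ell/4\ge\kappa\log^3n$ for a constant $\kappa>0$.

Let $c\in[c_{j-1},c_j]$. If the value is 1, Lemma A.1 protects the leaves of blocks $1,\dots,j$. Therefore
$$\mathrm{OPT}_c\le n_0+|\mathcal T|\sum_{i>j}W_i\le\frac{2|\mathcal T|W_j}{B},\qquad\text{so}\qquad\lambda\,\mathrm{OPT}_c\le\frac{|\mathcal T|W_j}{32}.$$
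In the other case, apply Lemma A.2 to block $j$. It gives $\sigma_c(A)\ge|\mathcal T|W_j/16$ whenever $|A|\le h\ell k/4$. A solution at any speed in $[1/4,3/4]$ thus distinguishes the two cases. ∎

**Proof of Theorem 3.5.** Apply (F2) with $\zeta/2$. Take one $(c,c,h,W)$-block, with $W$ as in the proof of Theorem 3.3 and
$$h=\big\lfloor2^{\frac12\log^{1-\zeta/2}N}/\ell\big\rfloor .$$
Now $r=1$, so (2) gives $T=O(h)$ and $n=\mathrm{poly}(N)$. For large $N$, we have $h\ell/4\ge2^{\log^{1-\zeta}n}$. The gap in spread is the same as in Theorem 3.3. A polynomial-time algorithm would therefore decide SAT in quasi-polynomial time. ∎

## References

[1] E. Anshelevich, D. Chakrabarty, A. Hate, and C. Swamy. 2012. Approximability of the firefighter problem: Computing cuts over time. *Algorithmica* 62.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45, 3.

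[3] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti. 2022. Controlling epidemic spread using probabilistic diffusion models on networks. In *AISTATS*. arXiv:2202.08296.

[4] H. Brönnimann and M. T. Goodrich. 1995. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14.

[5] C. Budak, D. Agrawal, and A. El Abbadi. 2011. Limiting the spread of misinformation in social networks. In *WWW*.

[6] X. Chen. Influence minimization made simple. arXiv:2612.45067.

[7] K. L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 2.

[8] I. Dinur and D. Steurer. 2014. Analytical approach to parallel repetition. In *STOC*. arXiv:1305.1979.

[9] U. Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45, 4.

[10] G. Kortsarz. 2001. On the hardness of approximating spanners. *Algorithmica* 30, 3.

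[11] E. Halperin and R. Krauthgamer. 2003. Polylogarithmic inapproximability. In *STOC*.

[12] A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. 2005. Unbalanced graph cuts. In *ESA*.

[13] B. Kalyanasundaram and K. Pruhs. 2000. Speed is as powerful as clairvoyance. *J. ACM* 47, 4.

[14] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*.

[15] N. Littlestone. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

[16] C. Lund and M. Yannakakis. 1994. On the hardness of approximating minimization problems. *J. ACM* 41, 5.

[17] M. Naor, L. J. Schulman, and A. Srinivasan. 1995. Splitters and near-optimal derandomization. In *FOCS*.

[18] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 3.

[19] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan. 2022. Misinformation mitigation under differential propagation rates and temporal penalties. *Proc. VLDB Endow.* 15, 10. arXiv:2206.11419.

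[20] G. Tong et al. 2017. An efficient randomized algorithm for rumor blocking in online social networks. arXiv:1701.02368.

[21] G. Tong, W. Wu, and D.-Z. Du. 2018. On misinformation containment in online social networks. In *NeurIPS*. arXiv:1809.06486.

[22] S. Vosoughi, D. Roy, and S. Aral. 2018. The spread of true and false news online. *Science* 359, 6380.

[23] J. Wang, Y. Wu, X. Wang, Y. Zhang, W. Zhang, and L. Qin. 2025. Time-critical influence minimization via node blocking. *Proc. ACM Manag. Data* 3, 6, Article 369.

[24] N. Young. 1994. The k-server dual and loose competitiveness for paging. *Algorithmica* 11, 6.
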